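# Irrelevant Covariates Can Make the Lasso Strongly Consistent Without a Finite Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the Lasso is strongly consistent when the errors are centered and have a finite mean. We ask whether this requirement can be weakened merely by offering the Lasso additional covariates that are independent of the response. It can. Suppose that the errors are symmetric and that about $n^\gamma$ such covariates are added, with unit variance and tails of index $\kappa>2$. For $1<\gamma<\kappa$, we find a necessary and sufficient moment condition for strong consistency of the estimates of the original coefficients. Its order lies strictly between $2/3$ and $1$, so Cauchy errors are always allowed, and it is smallest at $\gamma=\kappa/2$. When the condition fails, there are almost surely infinitely many sample sizes at which no original covariate enters the Lasso path. We also obtain exact almost sure rates, which can be polynomially faster than that of least squares in the true model. A finite mean remains necessary if the added covariates are Gaussian or if there are $o(n)$ of them.

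*AMS (2000) subject classification.* Primary 62J07; secondary 60F15, 62F35.
*Keywords and phrases.* Lasso, strong law, infinite mean, irrelevant covariates, random polytopes.

## 1 Introduction

Let the observations follow the linear model

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with nonrandom $x_i\in\mathbb R^p$, $p$ fixed, and iid symmetric errors $\epsilon_i$. Let $\{z_{ij}\}$ be iid symmetric variables, independent of the errors. We append $q_n$ of these irrelevant covariates to the design and compute the ordinary Lasso of Tibshirani (1996),

$$(\hat\beta_n(\lambda),\hat\theta_n(\lambda))\in\operatorname*{argmin}_{u\in\mathbb R^p,\ v\in\mathbb R^{q_n}}\ \sum_{i=1}^n\Big(y_i-x_i'u-\sum_{j=1}^{q_n}z_{ij}v_j\Big)^2+\lambda\big(\|u\|_1+\|v\|_1\big).\tag{1.2}$$

The criterion treats all covariates alike. Our statements apply to every minimizer.

For $q_n=0$, Chatterjee and Lahiri (2011) proved that $\hat\beta_n(\lambda_n)\to\beta$ with probability (w.p.) 1 if $\mathbf E|\epsilon_1|<\infty$ and $\lambda_n=o(n)$. For errors with infinite mean, they showed that penalties large enough to dominate the noise drive the estimator to zero, and concluded that the first moment is indispensable. We ask whether that conclusion survives the addition of irrelevant covariates. Since these carry no information about $\beta$, one would expect them only to make matters worse.

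In fact they can help. Let $\mathbf P(|z_{11}|>t)\asymp t^{-\kappa}$ with $\kappa>2$, and let $q_n\asymp n^\gamma$ with $1<\gamma<\kappa$. Theorem 2.1 shows that the first moment is replaced by a moment of order $\alpha_*<1$, where

$$\frac1{\alpha_*}=1+\min\Big\{\frac{\gamma-1}{\kappa},\ \frac{(\kappa-2)(\kappa-\gamma)}{\kappa^2}\Big\}.\tag{1.3}$$

With a logarithmic correction when $\gamma\le\kappa/2$, the condition is necessary and sufficient. When it holds, an explicit data-based penalty gives strong consistency. When it fails and $\beta\neq0$, even a penalty chosen with knowledge of $\beta$ does not. Theorem 2.2 gives the exact rate of convergence and the exact recovery of zero components. Theorems 2.3 and 2.4 show that the effect disappears if the added covariates are Gaussian, too few, or too many.

We turn to earlier work. Knight and Fu (2000) established the fixed-dimensional asymptotics under finite variance. For the squared loss with heavy-tailed or arbitrary errors in high dimensions, see Han and Wellner (2019) and Chinot et al. (2022). The bounds of the latter depend on the empirical second moment of the errors. Agiropoulos (2026) considers Gaussian designs and errors with infinite variance but finite mean. Errors without a mean are usually handled by changing the loss (Loh, 2017; d'Orsi et al., 2021), and Loh's simulations show the ordinary Lasso failing under Cauchy errors.

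Two known facts are closest in spirit to our results. Appending an identity matrix to the design turns the Lasso into a Huber estimator (She and Owen, 2011; Dalalyan and Thompson, 2019). Appending many random covariates turns minimum norm least squares into ridge regression (Kobak et al., 2020). Also related are the simulations of Werner (2026) on overparametrized least squares with contaminated data, and the proof by Lecué and Mendelson (2017) that large design entries can ruin sparse recovery. We know of no earlier result in which iid irrelevant covariates lower the moment needed for consistency.

Section 2 states the results and Section 3 proves them.

## 2 Main Results

### 2.1. Strong consistency

We assume throughout that, for a nonsingular matrix $\Gamma$,

$$\Gamma_n:=\frac1n\sum_{i=1}^nx_ix_i'\to\Gamma,\qquad \sup_i\|x_i\|<\infty.\tag{2.1}$$

For the added covariates we use the conditions

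$$\mathbf Ez_{11}^2=1,\qquad \mathbf P(|z_{11}|>t)\asymp t^{-\kappa}\ \ (t\ge1),\qquad q_n\asymp n^\gamma,\tag{2.2}$$

where $\kappa>2$ and $\gamma>1$, and

$$z_{11}\text{ has a positive density }f\text{ such that }\log f\text{ is Lipschitz}.\tag{2.3}$$

Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. Student's distribution with $\kappa$ degrees of freedom, scaled to unit variance, meets these requirements. Define

$$\rho_n=\big(\log n+q_n^{2/\kappa}/n\big)^{-1/2},\qquad m_n=n\rho_n^2,\qquad t_n=(q_n/m_n)^{1/\kappa}.$$

Put $\nu=1-1/\kappa$ if $\gamma\le\kappa/2$, and $\nu=0$ otherwise. For $1<\gamma<\kappa$, both $m_n$ and $t_n$ grow at least as fast as a power of $n$, and direct calculation gives

$$m_nt_n\asymp b_n:=n^{1/\alpha_*}(\log n)^{-\nu}.\tag{2.4}$$

**Theorem 2.1.** *Let (2.2) hold with $1<\gamma<\kappa$, and consider the condition*

$$\mathbf E\Big[\big\{|\epsilon_1|\log^{\nu}(e+|\epsilon_1|)\big\}^{\alpha_*}\Big]<\infty.\tag{2.5}$$

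*(a) If (2.5) holds, then $\hat\beta_n(\lambda_n)\to\beta$ w.p. 1 for*

$$\lambda_n=n\Big\{\Big(n+\sum_{i=1}^n|y_i|\Big)\Big/b_n\Big\}^{1/2},$$

*and also for some nonrandom sequence $\lambda_n=o(n)$.*

*(b) If (2.5) fails and (2.3) holds, then*

$$\mathbf P\big(\text{for infinitely many }n,\ \ \hat\beta_n(\lambda)=0\text{ for all }\lambda>0\big)=1.$$

Thus, under (2.3) and for $\beta\ne0$, the Lasso can be tuned to be strongly consistent if and only if (2.5) holds. As $\gamma$ runs from $1$ to $\kappa/2$, the order $\alpha_*$ decreases from $1$ to $2\kappa/(3\kappa-2)$. It then returns to $1$ as $\gamma\uparrow\kappa$. Every symmetric error law with a moment of order greater than $2/3$ is therefore covered by some $(\kappa,\gamma)$, while no law with $\mathbf E|\epsilon_1|^{2/3}=\infty$ is.

Informally, each observation has about $m_n$ irrelevant covariates that exceed $t_n$ in absolute value. By giving these covariates small coefficients, the Lasso can absorb an error of size $o(m_nt_n)$. Each covariate used in this way also disturbs the other $n-1$ observations, which limits what can be absorbed.

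The theorem concerns $\hat\beta_n$ only. The nuisance part $\hat\theta_n$ carries the outliers, and we do not claim that it is small or that the full fit predicts well. Nor do we propose (1.2) as a substitute for a robust loss.

Symmetry of the errors can be dropped if the $x_i$ are iid, bounded and symmetric, with nonsingular covariance, and independent of everything else. Multiplying each observation by an independent random sign then leaves (1.2) unchanged and reduces the problem to the present setting.

### 2.2. Rates of convergence

Let $u^*$ be the unique minimizer of

$$V(u)=u'\Gamma u+\sum_{j:\beta_j\ne0}\operatorname{sgn}(\beta_j)u_j+\sum_{j:\beta_j=0}|u_j|.$$

This is the limiting criterion of Knight and Fu (2000) without its noise term. Note that $u^*\neq0$ if $\beta\ne0$.

**Theorem 2.2.** *Let (2.2) hold with $1<\gamma<\kappa$. The following is true w.p. 1. For every sequence $\lambda_n\ge1$ such that $\lambda_n=o(n)$ and*

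$$\sum_{i=1}^n\min\Big\{\frac{\epsilon_i^2}{\lambda_n^2},\ \frac{|\epsilon_i|}{\lambda_nt_n}\Big\}=o(\rho_n^2),\tag{2.6}$$

*we have*

$$\frac n{\lambda_n}\big(\hat\beta_n(\lambda_n)-\beta\big)\to u^*.$$

*Moreover, if $\beta_j=0$ and $2|(\Gamma u^*)_j|<1$, then $\hat\beta_{n,j}(\lambda_n)=0$ for all large $n$.*

The last condition holds for every zero component when the block of $\Gamma$ linking the zero and nonzero components vanishes. So the exact recovery found by Chatterjee and Lahiri (2011, Theorem 2.5) extends to errors without a mean.

Suppose that $\mathbf E|\epsilon_1|^\alpha<\infty$. If $\alpha_*<\alpha<1$, then $\sum_{i\le n}|\epsilon_i|=o(n^{1/\alpha})$ w.p. 1. Hence $\lambda_n=n^{1+1/\alpha}/b_n$ satisfies (2.6), and the rate is $n^{1/\alpha}/b_n$.

If $1\le\alpha<2$, the $i$th term of (2.6) is at most $|\epsilon_i|^\alpha\lambda_n^{-\alpha}t_n^{\alpha-2}$. For $\gamma\le\kappa/2$ we may then take $\lambda_n^\alpha=nt_n^{\alpha-2}\log^2n$, which gives, for $\beta\ne0$,

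$$\|\hat\beta_n(\lambda_n)-\beta\|=n^{-\frac{\alpha-1}{\alpha}-\frac{(2-\alpha)(\gamma-1)}{\alpha\kappa}+o(1)}\quad\text{w.p. 1}.$$

This improves the rate $n^{-(\alpha-1)/\alpha}$ of Chatterjee and Lahiri by a power of $n$. It also reverses their comparison with least squares. For stable errors of index $\alpha_0\in(1,2)$, least squares in the true model has error of exact order $n^{-(\alpha_0-1)/\alpha_0}$ in probability. The rate above is polynomially smaller once $\alpha$ is close to $\alpha_0$.

**Example 2.1.** Add $q_n=n^2$ scaled Student covariates with four degrees of freedom. For $\beta\ne0$, strong consistency is attainable exactly when

$$\mathbf E\big[|\epsilon_1|^{4/5}\log^{3/5}(e+|\epsilon_1|)\big]<\infty.$$

For Cauchy errors and $\lambda_n=n^\tau$ with $3/4<\tau<1$, we have $n^{1-\tau}(\hat\beta_n(\lambda_n)-\beta)\to u^*$ w.p. 1.

### 2.3. Cases where the added covariates do not help

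The next result shows that the consistency in Example 2.1 is indeed due to the added covariates and to their tails.

**Theorem 2.3.** *Let $\beta\ne0$ and $\mathbf E|\epsilon_1|=\infty$. Suppose that either (a) $q_n=o(n)$, or (b) $z_{11}$ is standard normal and $q_n$ is arbitrary. Then $\hat\beta_n(\lambda_n)$ is not strongly consistent for any nonrandom sequence $\lambda_n>0$.*

The case $q_n=0$ confirms the conclusion of Chatterjee and Lahiri for all nonrandom penalties. At the other extreme, too many heavy-tailed covariates crowd out the original ones, even if there is no noise.

**Theorem 2.4.** *Let (2.2) hold with $\gamma>\kappa$. Then w.p. 1, for all large $n$, $\hat\beta_n(\lambda)=0$ for all $\lambda>0$.*

We do not treat the boundary cases $q_n\asymp n$ and $q_n\asymp n^\kappa$ for heavy-tailed covariates.

## 3 Proofs

We drop the subscript from $q_n,\rho_n,m_n,t_n$. Let $X$ have rows $x_i'$, and let $Z=(z_{ij})$ have columns $Z_1,\dots,Z_q\in\mathbb R^n$. Put $S_n=\sum_{i\le n}|\epsilon_i|$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_L$ for the projection onto a closed convex set $L$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on $\lambda$, or on the parameter $\delta$ used below.

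Let $K=\{a\in\mathbb R^n:\|Z'a\|_\infty\le1\}$. By Lasso duality (Osborne et al., 2000), for $h\in\mathbb R^n$,

$$G_\lambda(h):=\min_v\Big\{\frac{\|h-Zv\|^2}\lambda+\|v\|_1\Big\}=\max_{a\in K}\Big\{a'h-\frac\lambda4\|a\|^2\Big\}.\tag{3.1}$$

The maximizer is $a_\lambda(h)=\Pi_K(2h/\lambda)=\nabla G_\lambda(h)$. Every minimizer $v$ satisfies $a_\lambda(h)=2(h-Zv)/\lambda$ and $Z'a_\lambda(h)\in\partial\|v\|_1$. The estimator $\hat\beta_n(\lambda)$ minimizes $G_\lambda(y-Xu)+\|u\|_1$. In particular,

$$\|X'a_\lambda(y)\|_\infty<1\quad\Longrightarrow\quad\hat\beta_n(\lambda)=0.\tag{3.2}$$

Let $D$ be a diagonal matrix of iid random signs, independent of everything else. Then $(DZ,D\epsilon)$ has the same law as $(Z,\epsilon)$, also conditionally on the $|\epsilon_i|$. This substitution replaces $K$ by $DK$ and $a_\lambda(\epsilon)$ by $Da_\lambda(\epsilon)$. By *symmetrization* we mean making this substitution and then conditioning on $(Z,\epsilon)$.

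Finally, set

$$\pi(a)=\mathbf P(|Z_1'a|>1),\qquad N(a)=\#\{j\le q:|Z_j'a|>1\}.$$

Condition (2.2) is assumed in Lemmas 3.1–3.3.

**Lemma 3.1.** *For all $a\ne0$,*

$$\pi(a)\le C\|a\|_\kappa^\kappa+2\exp(-c/\|a\|^2).\tag{3.3}$$

*If $0<\|a\|\le1$, then*

$$\pi(a)\ge c\|a\|_\kappa^\kappa\qquad\text{and}\qquad\pi(a)\ge c\exp(-C/\|a\|^2).\tag{3.4}$$

**Proof.** The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, for independent centered $U_i$ and $r\geq 2$,

$$\mathbf P\Big(\Big|\sum U_i\Big|>1\Big)\le C_r\sum\mathbf E|U_i|^r+2\exp\Big(-c_r\Big/\sum\mathbf EU_i^2\Big).$$

Take $U_i=a_iz_{i1}\mathbb 1(|a_iz_{i1}|\le1)$ and $r=\kappa+1$. Both $\mathbf E|U_i|^{\kappa+1}$ and $\mathbf P(U_i\ne a_iz_{i1})$ are at most $C|a_i|^\kappa$. This proves (3.3).

Lévy's inequality gives $2\pi(a)\ge\mathbf P(\max_i|a_iz_{i1}|>1)\ge1-\exp(-c\|a\|_\kappa^\kappa)$, and hence the first bound in (3.4).

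For the second bound, apply the Rosenthal and Paley–Zygmund inequalities with a moment of order in $(2,\kappa)$. Together with symmetry, they give $c_1\in(0,1)$ such that $\mathbf P(Z_1'd>c_1\|d\|)\ge c_1$ for all $d\ne0$. Put $\eta=c_1\|a\|^2/4$. If $\|a\|_\infty>\eta$, the second bound follows from the first. Otherwise we can greedily select

$$k=\big\lfloor\|a\|^2/(2\eta^2)\big\rfloor\ge\|a\|^2/(4\eta^2)$$

disjoint blocks of coordinates, on each of which $a$ has squared norm in $[\eta^2,2\eta^2]$. With probability at least $c_1^k/2$, every block contributes more than $c_1\eta$ to $Z_1'a$ and the remaining coordinates contribute a nonnegative amount. Since $kc_1\eta\ge1$ and $k\le C/\|a\|^2$, the bound follows. □

The proof of (3.3) used only symmetry, the variance and the upper tail bound. It therefore applies to the products of the $z_{i1}$ with independent standard normal variables. Thus, for an independent $\xi\sim\mathcal N(0,\sigma^2I_n)$,

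$$\mathbf P(|Z_1'\xi|>1)\le Cn\sigma^\kappa+2\exp\{-c/(n\sigma^2)\}.\tag{3.5}$$

The next proof uses the Gaussian smoothing argument of PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

**Lemma 3.2.** *For each sufficiently small $\delta>0$, w.p. 1, for all large $n$ and all $a\in\mathbb R^n$,*

$$N(a/3)\le C\{q\pi(a)+\Delta(a)\},\qquad q\pi(a/3)\le C\{N(a)+\Delta(a)\},$$

*where $\Delta(a)=n\{\delta^\kappa+\|a\|^2/(\delta\rho)^2\}$.*

**Proof.** Take $\xi$ as above with $\sigma=\delta\rho/\sqrt n$, and put $\omega(z)=\mathbf P_\xi(|z'\xi|>1)$. Since $\sigma\le\delta q^{-1/\kappa}$ and $n\sigma^2\le\delta^2/\log n$, (3.5) gives $q\mathbf E\omega(Z_1)\le C\delta^\kappa n$ for small $\delta$ and large $n$.

A sum $T$ of independent $[0,1]$-valued variables satisfies

$$\mathbf Ee^{T-2\mathbf ET}\le1,\qquad\mathbf Ee^{\mathbf ET/2-T}\le1.\tag{3.6}$$

By Markov's inequality and the Borel–Cantelli lemma, $\sum_j\omega(Z_j)\le C\delta^\kappa n$ eventually, w.p. 1.

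Let $\Psi(a)$ denote either $N(a/2)-2q\pi(a/2)$ or $q\pi(a/2)/2-N(a/2)$. By (3.6), Fubini's theorem and the same argument, $\mathbf E_\xi e^{\Psi(\xi)}\le n^2$ eventually, w.p. 1. The Kullback–Leibler divergence of the law of $a+\xi$ from that of $\xi$ is $\|a\|^2/(2\sigma^2)$. The Donsker–Varadhan inequality therefore gives, simultaneously for all $a$,

$$\mathbf E_\xi\Psi(a+\xi)\le\|a\|^2/(2\sigma^2)+2\log n\le\Delta(a).$$

Both assertions now follow from

$$\mathbb 1(|z'a|>3)-\omega(z)\le\mathbf P_\xi(|z'(a+\xi)|>2)\le\mathbb 1(|z'a|>1)+\omega(z).\qquad\square$$

**Lemma 3.3.** *There are constants $C_0,C_1$ such that the following hold on a single event of probability 1. In (b) and (d) we assume $\gamma<\kappa$.*

*(a) For large $n$, $\|a\|\le C_0\rho$ for all $a\in K$.*

*(b) For large $n$, $\|a\|_\infty\le C_1/t$ for all $a\in K$.*

*(c) For every sequence $a=a^{(n)}\in K$ with $\|a\|=o(\rho)$, we have $N(2a)=o(n)$.*

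*(d) $\#\{j:\|Z_j\|>n/\log n\}=o(n)$.*

Parts (a) and (b) say that the polytope with vertices $\pm Z_j$ contains a ball and a cube. General inclusions of this kind are due to Guédon et al. (2019), whose Theorem 1.6, together with (3.4), yields (a) for $\gamma\le\kappa/2$. In the remaining cases it loses a power of $q/n$, and we need the exact orders.

**Proof.** (a) Fix $\delta$ in Lemma 3.2 and a constant $R\ge1$. As $K$ is convex and contains $0$, it suffices to exclude points $a\in K$ with $\|a\|=R\rho$. Such a point has $N(a)=0$, so $q\pi(a/3)\le CR^2n/\delta^2$.

If $\gamma\le\kappa/2$, then $\rho^2\ge1/(2\log n)$, and (3.4) gives $q\pi(a/3)\ge cn^{\gamma-C/R^2}$. If $\gamma>\kappa/2$, then $\rho^2\ge nq^{-2/\kappa}/2$, and (3.4) gives

$$q\pi(a/3)\ge cqn^{1-\kappa/2}\|a\|^\kappa\ge cR^\kappa n.$$

Since $\gamma>1$ and $\kappa>2$, a large enough $R$ gives a contradiction for all large $n$ in both cases.

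(b) Fix $i$, and let $Z_j^{(i)}$ be $Z_j$ with its $i$th entry set to zero. Put

$$I_j=\mathbb 1\big(|z_{ij}|>t,\ \|Z_j^{(i)}\|^2\le2n\big),\qquad J=\sum_jI_j,\qquad U=\sum_jI_j\operatorname{sgn}(z_{ij})Z_j^{(i)}.$$

Then $\mathbf EJ\asymp qt^{-\kappa}=m$, so $J\ge cm$ outside an event of probability $e^{-cm}$.

The summands of $U$ are iid, centered, and of norm at most $M=\sqrt{2n}$. Also $\sigma_U^2:=\sup_{\|d\|=1}\mathbf E(d'U)^2\le Cm$, so that $\mathbf E\|U\|\le C\sqrt{mn}$. Talagrand's inequality (see Bousquet, 2002) states that

$$\mathbf P\big\{\|U\|>C(\mathbf E\|U\|+\sigma_U\sqrt x+Mx)\big\}\le e^{-x}.$$

Take $x=\sqrt m$. Since $m$ grows polynomially, w.p. 1 we have $J\ge cm$ and $\|U\|\le C\sqrt{mn}$ for all large $n$ and all $i\le n$. For $a\in K$, part (a) now gives

$$J\ge\Big|\sum_jI_j\operatorname{sgn}(z_{ij})Z_j'a\Big|\ge Jt|a_i|-\|U\|\|a\|\ge Jt|a_i|-Cm.$$

Hence $t|a_i|\le C$.

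(c) By (3.4) and Lemma 3.2,

$$q\|a\|_\kappa^\kappa\le Cq\pi(a/3)\le Cn(\delta^\kappa+o(1)).$$

Since $\|a\|^2=o(1/\log n)$, (3.3) gives the same bound for $q\pi(6a)$. Lemma 3.2, applied to $6a$, then gives it for $N(2a)$. Let $\delta\downarrow0$ along a sequence.

(d) Take $\sigma=(\log n)/n$ in (3.5), and note that $\mathbf P(|Z_1'\xi|>1)\ge c\mathbf P(\|Z_1\|>1/\sigma)$. The expected count is thus $O(n^{1+\gamma-\kappa}\log^\kappa n)+o(1)=o(n)$. Now use (3.6) and the Borel–Cantelli lemma. □

We shall use the following theorem of Feller (1946). If $\mathbf E|\epsilon_1|=\infty$, $d_n/n$ is positive and eventually nondecreasing, and $\sum_n\mathbf P(|\epsilon_1|\ge d_n)<\infty$, then $S_n/d_n\to0$ w.p. 1. The next lemma is a variant of Kesten's (1971) result that $\limsup|\epsilon_n|/S_{n-1}=\infty$ when the mean is infinite.

**Lemma 3.4.** *Let $\mathbf E|\epsilon_1|=\infty$, let $\ell_n/n$ be positive and eventually nondecreasing, and suppose that $\sum_n\mathbf P(|\epsilon_1|\ge\ell_n)=\infty$. If $\mathcal J\subset\mathbb N$ has positive lower density, then*

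$$\limsup_{n\in\mathcal J}\frac{|\epsilon_n|}{\ell_n+S_{n-1}}=\infty\quad\text{w.p. 1}.$$

**Proof.** For large $n$, define $r_n$ by $n\mathbf E\min(|\epsilon_1|/r_n,1)=1/2$. Then $r_n$ is nondecreasing, and hence so is $r_n/n=2\mathbf E\min(|\epsilon_1|,r_n)$. Put $d_n=\max(\ell_n,r_n)$ and $T_n=\sum_{i\le n}\min(|\epsilon_i|/d_n,1)$. We have $\mathbf P(S_n>d_n)\le\mathbf ET_n\le1/2$.

Suppose that $\sum\mathbf P(|\epsilon_1|\ge d_n)<\infty$. Feller's theorem gives $T_n\to0$ w.p. 1, so $\mathbf ET_n\to0$ by the second inequality in (3.6). Then $d_n=\ell_n$ eventually, contrary to the hypothesis. Thus the series diverges.

Fix an integer $k\geq1$ and put $p_n=\mathbf P(|\epsilon_1|\ge kd_n)$. Since $kd_n\le d_{kn}$ and the terms are nonincreasing, $\sum p_n=\infty$, and also $\sum_{n\in\mathcal J}p_n=\infty$. The events $E_n=\{|\epsilon_n|\ge kd_n,\ S_{n-1}\le d_n\}$ satisfy $\mathbf P(E_n)\ge p_n/2$ and $\mathbf P(E_n\cap E_l)\le p_np_l$ for $n\ne l$. By the Kochen–Stone lemma, infinitely many of those with $n\in\mathcal J$ occur with probability at least $1/4$. By the Hewitt–Savage law the limit superior is a.s. constant, so it is at least $k/2$ for every $k$. □

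**Lemma 3.5.** *Let $L$ be closed and convex with $0\in L\subset\{\|a\|\le r\}$, and let $h\in\mathbb R^n$. Then*

$$\mathbf P\Big(\sup_{\tau\ge0}\|X'D\,\Pi_L(\tau h)\|_\infty>\tfrac12\Big)\le C\exp(-c/r^2).$$

*The same holds, with $C$ doubled, if the last sign in $D$ is fixed.*

**Proof.** Let $0\le\tau_1<\tau_2$ and $a_k=\Pi_L(\tau_kh)$. The variational inequality at $a_1$ and the monotonicity of $\Pi_L$ give $a_1'(a_2-a_1)\ge\tau_1h'(a_2-a_1)\ge0$. Hence

$$\|a_2-a_1\|^2\le\|a_2\|^2-\|a_1\|^2.$$

The curve $\{\Pi_L(\tau h):\tau\geq0\}$ is therefore covered by at most $1+r^2/\eta^2$ balls of radius $\eta$, and its entropy integral is at most $Cr$. By (2.1), each coordinate of $a\mapsto X'Da$ has sub-Gaussian increments for the Euclidean metric. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the supremum by $Cr(1+x)$ outside an event of probability $2pe^{-x^2}$. For small $r$, take $x=c/r$. For other $r$ the claim is trivial. □

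**Proof of Theorem 2.1.** As $x\to\infty$, $\#\{n:b_n\le x\}\asymp(x\log^\nu x)^{\alpha_*}$. So (2.5) is equivalent to $\sum\mathbf P(|\epsilon_1|\ge b_n)<\infty$. Also, $b_n/n$ eventually increases to infinity.

*Part (a).* We use Theorem 2.2, which is proved independently below. We have $S_n=o(b_n)$ w.p. 1, by Feller's theorem or, if the mean is finite, by the strong law. Thus $\eta_n:=(n+\|y\|_1)/b_n\to0$ and $S_n\le C\eta_nb_n$. The penalty $\lambda_n=n\sqrt{\eta_n}$ satisfies $1\le\lambda_n=o(n)$. By (2.4),

$$\frac{S_n}{\lambda_nt\rho^2}\le\frac{CnS_n}{\lambda_nb_n}\le C\sqrt{\eta_n}\to0.$$

So (2.6) holds and consistency follows. An a.s. null sequence is a.s. eventually bounded by some nonrandom null sequence. Using such a bound in place of $\eta_n$ gives a nonrandom penalty.

*Part (b).* Here $\mathbf E|\epsilon_1|=\infty$. Condition on $(|\epsilon_i|)_{i\ge1}$. By Lemma 3.4 there is a subsequence along which

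$$b_n+S_{n-1}=o(Y),\qquad Y:=|\epsilon_n|.$$

We work along this subsequence, so that $n=o(Y)$ and $\|y\|_1\le2Y$. By the reverse Fatou lemma, it suffices to show that, with conditional probability tending to 1, $\hat\beta_n(\lambda)=0$ for all $\lambda$.

The idea is to compare $Z$ with a slightly shifted matrix. For a small constant $\delta>0$, define $\zeta,w\in\mathbb R^q$ by

$$\zeta_j=\operatorname{sgn}(\epsilon_n)z_{nj}\mathbb 1\Big(|z_{nj}|>\frac t{8C_1}\Big),\qquad w=\frac{\delta\,\zeta}{\sqrt m\,\|\zeta\|},$$

with $w=0$ if $\zeta=0$. Since $\mathbf E\|\zeta\|^2\le Cqt^{2-\kappa}=Cmt^2$,

$$\sqrt m\,\|\zeta\|=O_P(b_n)=o_P(Y).\tag{3.7}$$

For $s\in\{-1,0,1\}^p$, let

$$Z^s=Z-Xsw',\qquad K^s=\Big\{a:\big\|(Z^s)'a+\|s\|_1w\big\|_\infty\le1\Big\},\qquad a^s_\lambda=\Pi_{K^s}(2\epsilon/\lambda).$$

Note that $K^0=K$, and that $0\in K^s$ for large $n$.

*Step 1.* We claim that, with probability tending to 1,

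$$\max_s\ \sup_{\lambda>0}\|X'a^s_\lambda\|_\infty\le1/2.\tag{3.8}$$

If $a\in K^s$, then

$$\|Z'a\|_\infty\le1+p\|w\|+C\sqrt n\,\|w\|\|a\|\le2+C\delta\|a\|/\rho.$$

Lemma 3.3(a) gives $\|a\|\le C_0\rho\|Z'a\|_\infty$ for every $a$, by homogeneity. So for small $\delta$, with probability tending to 1, every $K^s$ lies in the ball of radius $4C_0\rho$. It remains to show that $\mathbf P(E_s)\to0$, where

$$E_s=\Big\{K^s\subset\{\|a\|\le4C_0\rho\},\quad\sup_\lambda\|X'a^s_\lambda\|_\infty>1/2\Big\}.$$

Condition further on $\epsilon_n$ and on the last row of $Z$. This fixes $w$ and the last row of $Z^s$, and $E_s$ becomes an event determined by $(Z^s,\epsilon)$. The other entries of $Z^s$ are independent, with densities $f(\cdot+h_{ij})$, where $h_{ij}=(x_i's)w_j$. Let $\mathbf Q$ be the law of $(Z^s,\epsilon)$ under which they have density $f$ instead.

The law $\mathbf Q$ is invariant under sign changes of the first $n-1$ rows, and these replace $a^s_\lambda$ by $Da^s_\lambda$. Symmetrization and Lemma 3.5 give $\mathbf Q(E_s)\le Ce^{-c/\rho^2}$.

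By (2.3), $|f(z+h)/f(z)-1|\le C|h|$ for $|h|\le1$, and so $\int f(z+h)^2/f(z)\,dz\le1+Ch^2$. Here $\max|h_{ij}|\to0$ and $\sum h_{ij}^2\le Cn\|w\|^2\le C\delta^2/\rho^2$. By the Cauchy–Schwarz inequality,

$$\mathbf P(E_s)^2\le\mathbf Q(E_s)\,\mathbf E_{\mathbf Q}\big[(d\mathbf P/d\mathbf Q)^2\big]\le C\exp\{-(c-C\delta^2)/\rho^2\}.$$

For small $\delta$ this tends to zero, uniformly in the conditioning variables. This proves (3.8). From now on $\delta$ is fixed, and we assume that (3.8) and the bounds in Lemma 3.3(a),(b) hold.

*Step 2: $\lambda\ge Y$.* Projections are contractions, so

$$\|X'a_\lambda(y)-X'a_\lambda(\epsilon)\|\le2\|X\|^2\|\beta\|/\lambda\le Cn/Y\to0.$$

By (3.8) with $s=0$ and by (3.2), $\hat\beta_n(\lambda)=0$.

*Step 3: $\lambda<Y$.* Let $(u,v)$ minimize (1.2), and put $a=2(y-Xu-Zv)/\lambda$. Then $X'a\in\partial\|u\|_1$ and $Z'a\in\partial\|v\|_1$. In particular $a\in K$. By (3.1) and Lemma 3.3(b),

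$$\|u\|_1+\|v\|_1\le G_\lambda(y)\le2C_1Y/t.$$

Consequently

$$\sum_jz_{nj}v_j=y_n-x_n'u-\lambda a_n/2=\epsilon_n+O(1+Y/t).$$

The terms with $|z_{nj}|\le t/(8C_1)$ contribute at most $Y/4$ in absolute value, so $\zeta'v\ge Y/2$ for large $n$. By (3.7), with probability tending to 1, simultaneously for all $\lambda<Y$,

$$W:=w'v\ge\frac{\delta Y}{2\sqrt m\,\|\zeta\|}>3\|\beta\|_1.\tag{3.9}$$

Suppose that $u\ne0$, and let $s=\operatorname{sgn}(u)$. Then $s'X'a=\|s\|_1$, so

$$(Z^s)'a+\|s\|_1w=Z'a\in\partial\|v\|_1.$$

Hence $a\in K^s$, and $(Z^sv)'(d-a)\le0$ for all $d\in K^s$. Since $\lambda a/2=\epsilon+X(\beta-u-Ws)-Z^sv$, this says that

$$a=\Pi_{K^s}\big(2\{\epsilon+X(\beta-u-Ws)\}/\lambda\big).$$

Put $g=X'(a-a^s_\lambda)$. Monotonicity of $\Pi_{K^s}$ gives $g'(\beta-u-Ws)\ge0$. By (3.8), $\|g\|_\infty\le3/2$, and $s_jg_j\ge1/2$ whenever $s_j\ne0$. Therefore

$$W/2\le g'(u+Ws)\le g'\beta\le\tfrac32\|\beta\|_1,$$

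which contradicts (3.9). So $u=0$. □

**Proof of Theorem 2.2.** Let $\Lambda_n=\{k/n:k=n,\dots,n^2\}$. For $\lambda\in\Lambda_n$, put $a=a_\lambda(\epsilon)$ and

$$B=\{j:|Z_j'a|>1/2\ \text{ or }\ \|Z_j\|>n/\log n\}.$$

Let $P_B$ be the orthogonal projector onto the span of $\{Z_j:j\in B\}$. Under symmetrization $B$ is unchanged, while $a$, $(I-P_B)Z_j$ and the range of $P_B$ are multiplied by $D$. Apply Hoeffding's inequality to these vectors and to a $1/2$-net of the unit sphere of that range, which needs at most $5^{|B|}$ points. A union bound and the Borel–Cantelli lemma show that w.p. 1, for all large $n$, all $\lambda\in\Lambda_n$ and all $j$,

$$\begin{gathered}\|X'a\|\le C\|a\|\sqrt{\log n},\qquad\|X'(I-P_B)Z_j\|\le C\|Z_j\|\sqrt{\log n},\\ \|P_BX\|^2\le C(|B|+\log n).\end{gathered}\tag{3.10}$$

The rest of the proof is deterministic on the event where (3.10) and Lemma 3.3 hold.

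Let $\lambda=\lambda_n$ satisfy the hypotheses, and define

$$H_n(u)=\frac n\lambda\Big\{G_\lambda\Big(\epsilon-\frac\lambda nXu\Big)-G_\lambda(\epsilon)\Big\}.$$

We claim that

$$H_n(u)\to u'\Gamma u\quad\text{for every }u\in\mathbb R^p.\tag{3.11}$$

Suppose first that $\lambda\in\Lambda_n$, and let $v$ attain the minimum in (3.1) for $h=\epsilon$. By Lemma 3.3(b),

$$\frac\lambda4\|a\|^2\le G_\lambda(\epsilon)=\sum_i\Big(a_i\epsilon_i-\frac\lambda4a_i^2\Big)\le\sum_i\min\Big\{\frac{\epsilon_i^2}\lambda,\frac{C_1|\epsilon_i|}t\Big\}.$$

So (2.6) gives $\|a\|=o(\rho)$, and Lemma 3.3(c),(d) give $|B|=o(n)$. By (3.10),

$$X'a\to0,\qquad\|P_BX\|^2=o(n).\tag{3.12}$$

Using the same $v$ in the minimum that defines $G_\lambda(\epsilon-\lambda Xu/n)$, we obtain

$$H_n(u)\le-a'Xu+u'\Gamma_nu.$$

For a lower bound, put $d=-2(I-P_B)Xu/n$. If $j\in B$, then $Z_j'd=0$. If $j\notin B$, then $|Z_j'd|\le C\|u\|/\sqrt{\log n}\le1/2$ for large $n$, by (3.10). Hence $a+d\in K$. Moreover $v$ is supported on $B$, so $d'(\epsilon-\lambda a/2)=d'Zv=0$. Using $a+d$ in the maximum in (3.1), we obtain

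$$H_n(u)\ge-a'Xu+u'\Gamma_nu-\|P_BXu\|^2/n.$$

The two bounds and (3.12) prove (3.11) when $\lambda\in\Lambda_n$.

For general $\lambda$, let $\tilde\lambda$ be a nearest point of $\Lambda_n$. Then $\tilde\lambda/\lambda\to1$, so $\tilde\lambda$ also satisfies the hypotheses. By (3.1) and Lemma 3.3(a),

$$|G_\lambda(h)-G_{\tilde\lambda}(\tilde h)|\le C\rho\|h-\tilde h\|+C\rho^2|\lambda-\tilde\lambda|.$$

Replacing $\lambda$ by $\tilde\lambda$ thus changes each value of $G$ in $H_n(u)$ by $o(1/n)$. Since $\lambda\ge1$, (3.11) follows.

Now $u_n=n(\hat\beta_n(\lambda)-\beta)/\lambda$ minimizes the convex function

$$H_n(u)+\frac n\lambda\big(\|\beta+\lambda u/n\|_1-\|\beta\|_1\big),$$

which converges pointwise to $V(u)$. Pointwise convergence of finite convex functions is locally uniform, and their gradients converge locally uniformly when the functions and their limit are differentiable (Rockafellar, 1970, Theorems 10.8 and 25.7). Hence $u_n\to u^*$ and $\nabla H_n(u_n)\to2\Gamma u^*$. If $\beta_j=0$ and $u_{n,j}\ne0$, optimality requires $|\partial_jH_n(u_n)|=1$. This is impossible for large $n$ when $2|(\Gamma u^*)_j|<1$. □

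**Proof of Theorem 2.3.** By (2.1), $\mathcal J=\{i:|x_i'\beta|\ge c_0\}$ has positive lower density for some $c_0>0$. Condition on $(|\epsilon_i|)_{i\geq1}$. By Lemma 3.4 with $\ell_n=n$, we may work along a subsequence in $\mathcal J$ on which $n+S_{n-1}=o(Y)$, where $Y=|\epsilon_n|$. Then $X'y$ and $X'\epsilon$ both equal $x_n\epsilon_n+o(Y)$. The event $A_n=\{\epsilon_nx_n'\beta\le-c_0Y\}$ has probability $1/2$.

Write $r(h)=\lambda_na_{\lambda_n}(h)/2$ and $g=X'r(y)$. Optimality of $\hat\beta_n$ and convexity give

$$0\ge G_{\lambda_n}(y-X\hat\beta_n)-G_{\lambda_n}(y)\ge-2g'\hat\beta_n/\lambda_n.$$

Thus $g'\hat\beta_n\ge0$, and the event

$$g'\beta<-\eta\|g\|\tag{3.13}$$

implies $\|\hat\beta_n-\beta\|>\eta$. By the reverse Fatou lemma, it suffices to find $\eta>0$ for which the probability of (3.13) stays bounded away from zero.

(a) Let $P_Z$ project onto the span of the columns of $Z$. The rows of $Z$ are exchangeable, so $\mathbf E(P_Z)_{nn}\le q/n$, and $\|P_Z\epsilon\|=o_P(Y)$. Write $r(\epsilon)=\epsilon-Zv$. Since $r(\epsilon)'Zv\ge0$, we have $\|Zv\|\le\|P_Z\epsilon\|$. Symmetrization and Chebyshev's inequality then give $X'Zv=o_P(Y)$. Also $\|X'\{r(y)-r(\epsilon)\}\|\le Cn$, because $r$ is a contraction. Hence $g=x_n\epsilon_n+o_P(Y)$. For small $\eta$, (3.13) therefore holds on $A_n$, outside an event of probability $o(1)$.

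(b) Given $\epsilon$, the law of $r(y)$ is invariant under orthogonal maps that fix $y$. So $r(y)=\mu y+\tau U$, where $\tau\ge0$ and $U$ is uniform on the unit sphere of $y^\perp$. Here $\mu>0$, because $r(y)'y\ge\|r(y)\|^2>0$. The vector $X'U$ is a positive multiple of a centered normal vector with covariance

$$X'X-X'yy'X/\|y\|^2=n(\Gamma+o(1)).$$

For small $\eta$, it follows that $\beta'X'U<-\eta\|X'U\|$ with probability at least $1/4$, given $\epsilon$. On $A_n$ we also have $\beta'X'y<-\eta\|X'y\|$. These two inequalities imply (3.13), which thus has probability at least $1/8$. □

**Proof of Theorem 2.4.** By Lemma 3.3(a), w.p. 1,

$$\sup_{\lambda>0}\|X'a_\lambda(y)\|_\infty\le C\sqrt n\,\rho\le Cnq^{-1/\kappa}\to0.$$

The result follows from (3.2). □
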